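# Multi-Way Decision Tree Boosting by Sharing Out the Leaf Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansour and McAllester showed that greedy decision tree growth is a boosting algorithm even when a $k$-way branch need only gain about $\ln k$ times as much as a binary branch. We give a short proof of their theorem, with the same trade-off curve and the same bound. The target size is shared out among the current leaves, and whenever the heaviest leaf is expanded it takes the largest share and divides it among its children. The proof needs one exchange and one averaging argument. It also allows wider branches than the original theorem.

## 1 Introduction

Programs such as CART [1] and C4.5 [5] build a decision tree by repeatedly expanding a leaf so as to reduce an index function. Kearns and Mansour [3] explained the success of this approach in terms of boosting. Call the contribution of a leaf to the index its weight. If each step splits the heaviest leaf in two and removes a fraction $\gamma$ of its weight, then a tree with $s$ leaves has training error at most $s^{-\gamma}$.

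Mansour and McAllester [4] extended this guarantee to multi-way branches. The difficulty is that a $k$-way branch adds $k-1$ leaves but is only required to make about $\ln k$ steps' worth of progress. The bound can therefore fail in the middle of a run and be restored only later. Their proof introduces a second, nondeterministic growth procedure on "visited weighted trees". It gives conditions under which that procedure can reproduce a given tree, and then verifies these conditions for the final tree by estimating the progress made during a long closing phase of binary branches.

The closest later work is by Hatano [2], who simplified the analysis and its conditions, and obtained an algorithm that does not need to know $\gamma$. As we recall it, that analysis goes through a weight distribution game, allows $k$-way branches when $k=2$ or $k\le s/|T|$, and requires a gain of $\gamma\lceil\log_2 k\rceil$. For every $k\ge3$ this is more gain than [4] requires. Only the abstract of [2] was available to us, so these details are from memory and we have not compared the proofs line by line.

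The proof given here follows the actual run with a single invariant. It needs no second procedure, no game and no division into phases, and it treats binary and multi-way branches alike. Two ingredients are borrowed. The quantity we track has the form of the index of a visited weighted tree in [4], and the averaging step is that of Kearns and Mansour, in the form used in [4]. We prove that step in full. The simplification comes from handing out the *whole* size budget at the start and letting leaves *exchange* their shares. The pigeonhole principle then shows that the leaf being expanded can always pay for its children.

## 2 Preliminaries

We use the setting of [4]. Let $S$ be a finite nonempty sample of instances from a set $\mathcal X$, labeled by a function $f:\mathcal X\to\{0,1\}$. Let $\mathcal H$ be a class of branching functions $h:\mathcal X\to R_h$, with $2\le|R_h|<\infty$. Each internal node of a tree carries some $h\in\mathcal H$ and has one child for each value in $R_h$. We write $L(T)$ for the set of leaves of $T$ and $|T|$ for their number. Expanding the leaf $\ell$ by $h$ gives the tree $T_{\ell,h}$.

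For a node $\ell$, let $S_\ell$ be the part of the sample that reaches it, let $\hat p_\ell=|S_\ell|/|S|$, and let $\hat q_\ell$ be the proportion of $S_\ell$ labeled 1. When each leaf predicts its majority label, the training error is $\hat\epsilon(T)=\sum_{\ell\in L(T)}\hat p_\ell\min(\hat q_\ell,1-\hat q_\ell)$.

## 3 Weak Learning and Binary Branching

An *index function* is a map $I:[0,1]\to[0,1]$ with $I(q)\ge\min(q,1-q)$. The *weight* of a node and the index of a tree are
$$w_\ell=\hat p_\ell I(\hat q_\ell),\qquad I(T)=\sum_{\ell\in L(T)}w_\ell .$$
Thus $0\le w_\ell\le1$ and $\hat\epsilon(T)\le I(T)$. If expanding $\ell$ by $h$ creates children of weights $w_1,\dots,w_k$, the *gain* $\Delta(S_\ell,h)$ is given by
$$\hat p_\ell\,\Delta(S_\ell,h)=w_\ell-(w_1+\dots+w_k).$$
It depends only on $S_\ell$ and $h$. At a node reached by no examples, we take the index, weight and gain to be zero.

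**Definition 1** *The $\gamma$-weak tree-growth hypothesis holds if every sample $W$ admits a binary $h\in\mathcal H$ with $\Delta(W,h)\ge\gamma I(q_W)$, where $q_W$ is the proportion of $W$ labeled 1.*

Kearns and Mansour [3] derive a condition of this form from the classical weak learning hypothesis when $I(q)=2\sqrt{q(1-q)}$.

Fix $0<\gamma\le1$, and define
$$e(1)=1,\qquad e(n+1)=\Bigl(1-\frac{\gamma}{n}\Bigr)e(n).\tag{1}$$
Thus $e(n)=\prod_{i=1}^{n-1}(1-\gamma/i)$. (The definition in [4] misprints $\gamma/i$ as $\gamma/n$; the proofs there use (1).) The function $e$ is nonnegative and non-increasing, and
$$e(n)\le\exp\Bigl(-\gamma\sum_{i=1}^{n-1}\frac1i\Bigr)\le n^{-\gamma}.\tag{2}$$

Under the weak tree-growth hypothesis, repeatedly applying the best binary branch to a heaviest leaf gives $I(T)\le e(|T|)$. This is the theorem of Kearns and Mansour as presented in [4]. We do not assume it, since it is a special case of what follows.

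## 4 Statement of the Main Theorem

Let the positive integer $s$ be the target size, and put $g(k)=(1-e(k))/\gamma$. A function $h$ with $|R_h|=k$ is *acceptable* for $T$ and $s$ if $k=2$ or $|T|<e(k)s\gamma/(2k)$. The multi-branch procedure of [4] is the following, with ties broken arbitrarily.

$T\leftarrow$ the tree with one leaf
**WHILE** $|T|<s$ **DO**
$\qquad \ell\leftarrow$ a leaf of $T$ of maximum weight
$\qquad h\leftarrow$ an acceptable function maximizing $\Delta(S_\ell,h)/g(|R_h|)$
$\qquad T\leftarrow T_{\ell,h}$
**END-WHILE**

A run is *$\gamma$-boosting* if every selected pair $\ell,h$ satisfies $\Delta(S_\ell,h)/g(|R_h|)\ge\gamma I(\hat q_\ell)$. Since $g(2)=1$, the weak tree-growth hypothesis makes every run $\gamma$-boosting. The theorem assumes only the property of the run.

**Theorem 4.1 (Mansour & McAllester)** *The tree $T$ returned by any $\gamma$-boosting run satisfies $I(T)\le e(|T|)\le|T|^{-\gamma}$.*

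Consider an iteration in which the leaf $\ell$ of the current tree $T$ receives children of weights $w_1,\dots,w_k$. We use only three facts about it.

- **(A)** The leaf $\ell$ has maximum weight in $T$.
- **(B)** $w_1+\dots+w_k\le e(k)\,w_\ell$.
- **(C)** $(k-1)\,|T|<s$.

Fact (A) is the selection rule. Multiplying the $\gamma$-boosting condition by $\hat p_\ell\,g(k)$ gives $w_\ell-\sum_i w_i\ge(1-e(k))w_\ell$, which is (B). For $k=2$, fact (C) is the loop condition. For $k>2$ it holds because acceptability gives $k|T|<s/2$.

Two remarks, neither needed for the proof, explain the role of (C).

First, the proof shows that acceptability can be replaced by the weaker condition (C), which does not mention $\gamma$. Following Hatano [2], one can then remove $\gamma$ from the procedure altogether. Among the functions satisfying (C), maximize $\Delta(S_\ell,h)/G(|R_h|)$, where $G(k)=\sum_{i=1}^{k-1}1/i$. Since $G(2)=1$ and $\gamma G(k)\ge1-e(k)$, the weak tree-growth hypothesis again gives (B), and so the same bound.

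Second, (C) cannot be relaxed to $(k-1)|T|\le s$. Take $I(q)=2\min(q,1-q)$, $\gamma=1/2$ and $s=4$, and describe a node by its numbers of positive and negative examples. Split $(32,32)$ into $(24,8)$ and $(8,24)$, and then split $(8,24)$ into $(6,1)$, $(1,11)$ and $(1,12)$. Both steps satisfy (A), (B) and the relaxed condition. Yet the final index is $11/32$, while $e(4)=10/32$.

## 5 Proof of Theorem 4.1

We first show how a leaf can divide a share of the budget among its children.

**Lemma 5.1** *If $w_1+\dots+w_k\le e(k)w$, then every integer $b\ge k$ is a sum of positive integers $b_1,\dots,b_k$ with $\sum_i e(b_i)w_i\le e(b)w$.*

**Proof:** For $b=k$, take every $b_i=1$. Suppose that $b_1,\dots,b_k$ work for $b$, and let $V=\sum_i e(b_i)w_i$. Since the $b_i$ sum to $b$, some $i$ has $e(b_i)w_i\ge b_iV/b$. By (1), adding one to this $b_i$ lowers $V$ by $\gamma e(b_i)w_i/b_i\ge\gamma V/b$. What remains is at most $(1-\gamma/b)V\le e(b+1)w$. $\square$

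**Proof of Theorem 4.1:** We show that at every stage of the run, the leaves can be given positive integer *shares* $b_m$ such that
$$\sum_{m\in L(T)}b_m=s\qquad\text{and}\qquad\sum_{m\in L(T)}e(b_m)\,w_m\le e(s).\tag{3}$$
Initially the root, whose weight is at most 1, receives the share $s$.

Suppose that (3) holds and that $\ell$ is about to receive $k$ children. Let $m$ be a leaf with the largest share, possibly $\ell$ itself, and exchange the shares of $\ell$ and $m$. The second sum in (3) changes by
$$(w_\ell-w_m)\bigl(e(b_m)-e(b_\ell)\bigr),$$
which is at most zero by (A) and because $e$ is non-increasing. Now $\ell$ holds the largest share $b$, so (C) gives $b\ge s/|T|>k-1$, that is, $b\ge k$. By (B), Lemma 5.1 divides $b$ among the children of $\ell$ without increasing the second sum. Hence (3) holds for the new tree.

When the run stops there are at least $s$ leaves, and their positive integer shares sum to $s$. So $|T|=s$ and every share is 1. Then (3) reads $I(T)\le e(|T|)$, and (2) gives $e(|T|)\le|T|^{-\gamma}$. $\square$
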